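\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{Band-Corrected LDA and the Cost of Large and Small Spiked Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much classification accuracy must be lost when spiked eigenvalues are unknown, numerous and of arbitrary size. The loss, or regret, is measured against the best classifier that is invariant under rigid motions, chosen with full knowledge of the two Gaussian populations. Let the dimension $p$ be comparable to the sample size $n$, and let all but $r=o(n)$ eigenvalues of the covariance matrix lie within a factor $\kappa$ of each other, with $\kappa$ above a constant. Up to logarithms, the minimax regret is $\min\{1,(r+\sqrt n\log\kappa)/n\}^{1/2}$ if all spikes are large or if $p/n$ stays away from one. Small spikes carry a second cost. For $r\ge\sqrt n\log(e\kappa)$ and $n\ge p-r/2$, the minimax regret is $\sqrt{r/n}+r/(r+|n-p|)$ up to logarithms. At $n=p$, even a bounded number of small spikes keeps it away from zero. One closed-form classifier without tuning parameters attains all these rates. It exploits arbitrarily small spikes even when $n<p$ and they produce no outlying sample eigenvalue.
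\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear discriminant analysis (LDA) has been a standard tool for classification since Fisher \cite{Fisher}. Its weak point is the inverse of the sample covariance matrix, which is unreliable or undefined when the dimension $p$ is comparable to the sample size $n$. Random matrix theory describes this failure precisely and has become the main guide to repairing it.

The problem is to assign an observation $x$ to one of the populations $N(\mu_0,\Sigma)$ and $N(\mu_1,\Sigma)$, given $n_0$ and $n_1$ labelled observations with means $\bar x_0$ and $\bar x_1$. Most rules threshold a function
\begin{equation}\label{eq:lda}
\Big(x-\frac{\bar x_0+\bar x_1}{2}\Big)^TH(\bar x_1-\bar x_0).
\end{equation}
Earlier work follows two lines. One assumes structure such as sparsity or latent factors, and there minimax rates are known \cite{BW,CZ}. The other builds $H$ from the sample eigenvectors and modified eigenvalues. It includes regularized LDA \cite{DW,Friedman,WJ}, nonlinear shrinkage \cite{Lolas}, and rules designed for spiked covariance matrices \cite{Li,Sifaou,Zhang}.

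Our starting point is the spectrally-corrected and regularized LDA (SRLDA) of Li, Luo, Bai, Zhou and Pu \cite{Li}. Its distinctive feature is the use of \emph{small} spiked eigenvalues, which lie below the bulk. Its theory assumes a fixed number of known spikes, all of which produce outliers, and $\lim p/n<1$. The experiments in \cite{Li} point beyond these assumptions. They use a spike at one hundredth of the bulk level, let $n$ pass through $p$, and find many small spikes in real data. When $n<p$, small spikes produce no outlier \cite{BS}, and SRLDA discards them. This raises two questions. How much accuracy must be lost because the spikes are unknown? Is the answer the same for small spikes as for large ones?

We compare a classifier with the best one that is invariant under rigid motions, chosen separately for each pair of populations. This benchmark is at least as accurate as SRLDA with the true spikes, ideally tuned regularized LDA, nearest neighbours, and support vector machines with linear or radial kernels. Benchmarks defined by invariance have been used in estimating distributions \cite{OS} and covariance matrices \cite{DGJ}. The closest results on prediction that we know compare spectral filters only with each other. Lolas \cite{Lolas} finds the asymptotically best filter for LDA with an isotropic random mean. In regression, data-driven rules reach the best limiting risk among filters \cite{LMS,LGH}, and instance-wise rates among filters are given in \cite{DPR}. For $n$ near $p$, the effect of small spikes on the sample eigenvalues is described in \cite{RR}.

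This paper gives upper and lower bounds on the regret in finite samples. Its main result, Theorem~\ref{t:main}, shows that the two kinds of spikes have different costs. Up to logarithms, $r\ge\sqrt n$ large spikes cost $\sqrt{r/n}$ at every aspect ratio. If the spikes may be small, there is a further cost $r/(r+n-p)$ for $n\ge p$. The upper bounds are attained by a band-corrected LDA (BCLDA) classifier, which never estimates the spikes or their number. Its design combines blockwise Stein shrinkage \cite{CT,Stein} with the classical idea of fitting the new observation together with the training sample \cite[Ch.~6]{Anderson}.

Section~\ref{s:rule} defines the benchmark and the classifier. Section~\ref{s:upper} bounds the regret of BCLDA, and Section~\ref{s:lower} gives the lower bounds. Section~\ref{s:ex} compares BCLDA with SRLDA, and Section~\ref{s:end} concludes. The proofs are in the appendices.

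\section{Binary Classification and BCLDA Classifier}\label{s:rule}

Let $n=n_0+n_1$, with $n_0,n_1$ nonrandom. The new observation $x$ belongs to class $i$ with known probability $\pi_i>0$. Write
\[
\theta=(\mu_0,\mu_1,\Sigma),\qquad \mu=\mu_1-\mu_0,\qquad \Delta^2=\mu^T\Sigma^{-1}\mu .
\]
A classifier $\psi$ is a possibly randomized function of the training sample and $x$. Its error $\varepsilon(\psi,\theta)$ is averaged over both. It is \emph{invariant} if its decision is unchanged when the same orthogonal map and translation are applied to all $n+1$ points. Define
\[
\varepsilon^*(\theta)=\inf_{\psi\text{ invariant}}\varepsilon(\psi,\theta),\qquad
\Reg(\psi,\theta)=\varepsilon(\psi,\theta)-\varepsilon^*(\theta).
\]
The minimizer may depend on $\theta$ and need not be linear.

Let $X$ be the $p\times(n+1)$ matrix whose columns are the sample of class $0$, the sample of class $1$, and $x$. Let the columns of the $(n+1)\times n$ matrix $Q$ be an orthonormal basis of $(1,\dots,1)^\perp$. For $t\in[0,1]$ put
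\[
Y=XQ,\qquad A=Y^TY,\qquad s_t=Q^T(\underbrace{0,\dots,0}_{n_0},\underbrace{1,\dots,1}_{n_1},t)^T .
\]
The matrix $A$ determines the points up to a rigid motion, so the invariant classifiers are exactly the functions of $A$. If $x$ belongs to class $i$, then
\begin{equation}\label{eq:model}
Y=\mu s^T+\Sigma^{1/2}Z
\end{equation}
with $s=s_i$, where $Z$ is a standard Gaussian $p\times n$ matrix. With $\nu=n_0n_1/n$ and $h=s_1-s_0$,
\begin{equation}\label{eq:geom}
|s_t|^2=\nu+\frac n{n+1}\Big(t-\frac{n_1}n\Big)^2,\qquad |h|^2=\frac n{n+1},\qquad |h\cdot s_t|\le1 .
\end{equation}

Let $l_{\max}$ be the largest eigenvalue of $A$. We put an eigenvalue $l$ in the \emph{band}
\[
b=\lfloor\sqrt n\,\log(l_{\max}/l)\rfloor ,
\]
so that the kernel of $A$ is the band $b=\infty$. Let $P_b$ be the spectral projector of band $b$, let $d_b$ be its rank, and let $c_b=(d_b-2)_+$. Sums and products run over nonempty bands. Define
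\begin{equation}\label{eq:rule}
q(s)=\prod_b\Big(\frac{|s|}{|P_bs|}\Big)^{c_b},\qquad W=\log\frac{\pi_1q(s_1)}{\pi_0q(s_0)} .
\end{equation}
The BCLDA classifier $\hat\psi$ chooses class $1$ if $W>0$ and class $0$ otherwise. It needs one eigendecomposition for each new observation.

To relate it to \eqref{eq:lda}, suppose that $n_0=n_1$. Then $h\cdot s_{1/2}=0$, $Yh=\frac n{n+1}\{x-(\bar x_0+\bar x_1)/2\}$ and $Ys_{1/2}=\frac n4(\bar x_1-\bar x_0)$. Let $m_b$ be the logarithmic mean of $|P_bs_0|^2$ and $|P_bs_1|^2$. Then $\log\{q(s_1)/q(s_0)\}$ equals \eqref{eq:lda} with
\[
H=\frac{n^2}{4(n+1)}\sum_j\Big(\frac{c_\infty}{m_\infty}-\frac{c_{b(j)}}{m_{b(j)}}\Big)\frac{\mathbf u_j\mathbf u_j^T}{l_j}.
\]
Here $(l_j,\mathbf u_j)$ are the nonzero eigenpairs of the total scatter matrix $YY^T$, $b(j)$ is the band of $l_j$, and $c_\infty/m_\infty=0$ if $A$ is nonsingular. Thus BCLDA has one explicit regularization weight per band, where SRLDA has two tuned weights. Note that $H$ depends on $x$.

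\section{Regret of the BCLDA Classifier}\label{s:upper}

Fix a number $M\ge2$. Positive constants $c,C$ depend only on $M$ unless stated otherwise.

\begin{assumption}\label{a:1}
$\min(n_0,n_1)\ge n/M$ and $n/M\le p\le Mn$.
\end{assumption}

This is the proportional regime. It includes $n=p$ and $n<p$.

\begin{assumption}\label{a:2}
$\Sigma$ is positive definite, and for some $\sigma^2>0$ all but at most $r$ of its eigenvalues lie in $[\sigma^2,\kappa\sigma^2]$. Here $\kappa\ge1$ and $0\le r\le p/2$.
\end{assumption}

The remaining eigenvalues are the large and small spikes. Their sizes and spacings are arbitrary, and $r$ and $\kappa$ may grow with $n$. The model of \cite{Li} has $\kappa=1$. Our bounds depend on
\[
k=r+\sqrt n\,\log(e\kappa).
\]

\begin{assumption}\label{a:3}
$\mu^T(\Sigma+\sigma^2I)^{-1}\mu\le M$.
\end{assumption}

This holds if $\Delta^2\le M$. It also holds if $|\mu|^2\le M\sigma^2$, as in \cite{Li}. In that case small spikes can make $\Delta$ arbitrarily large.

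\begin{theorem}\label{t:1}
Under Assumptions \ref{a:1} and \ref{a:2},
\[
\Reg(\hat\psi,\theta)\le C(1+\Delta)\sqrt{k/n}\,\log n .
\]
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

The next two theorems remove the factor $\Delta$, on the two sides of $n=p$.

\begin{theorem}\label{t:2}
Under Assumptions \ref{a:1} and \ref{a:2}, if $n>p$, then
\[
\Reg(\hat\psi,\theta)\le C\Big(\sqrt{\frac kn}+\frac k{n-p}\Big)\log^4n .
\]
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{theorem}\label{t:3}
Under Assumptions \ref{a:1} to \ref{a:3}, if $p-r\ge(1+1/M)n$, then
\[
\Reg(\hat\psi,\theta)\le C\sqrt{k/n}\,\log n .
\]
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\section{Lower Bounds and the Minimax Regret}\label{s:lower}

In this section Assumption \ref{a:1} holds and $\pi_0=\pi_1$. Let $\Theta$ be the set of $\theta$ that satisfy Assumptions \ref{a:2} and \ref{a:3}. Let $\Theta_+$ be the subset without small spikes, that is, with $\Sigma\succeq\sigma^2I$. Define
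\[
\cR=\inf_\psi\sup_{\theta\in\Theta}\Reg(\psi,\theta),\qquad
\cR_+=\inf_\psi\sup_{\theta\in\Theta_+}\Reg(\psi,\theta).
\]
The infima are over all classifiers, invariant or not. The constants $n_*,\kappa_*,r_*$ below depend only on $M$.

\begin{theorem}\label{t:4}
Let $n\ge n_*$. If $\kappa\ge\kappa_*$ or $r\ge\sqrt n$, then $\cR\ge\cR_+\ge c\min\{1,\sqrt{k/n}\}$.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

Thus even with no spikes and a bounded condition number, a regret of order $n^{-1/4}$ is unavoidable. The reason is that eigenvalues with relative spacing of order $n^{-1/2}$ can be told apart, so each of them acts as a spike.

\begin{theorem}\label{t:5}
If $r\ge r_*$ and $n\ge p-r/2$, then
\[
\cR\ge c\,\frac r{r+|n-p|}.
\]
This already holds when $\kappa=1$, there are no large spikes, and $|\mu|\le\sigma$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

Here the bulk coordinates use up $p-r$ of the $n$ dimensions of the sample space. The small spikes must be learned from the remaining $n-p+r$.

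\begin{theorem}\label{t:main}
Let $n\ge n_*$, and suppose that $\kappa\ge\kappa_*$ or $r\ge\sqrt n$. Write $a\approx b$ if $cb\le a\le Cb\log^4n$.
\begin{enumerate}
\item[(i)] $\cR_+\approx\min\{1,\sqrt{k/n}\}$.
\item[(ii)] If $p\le(1-1/M)n$ or $p-r\ge(1+1/M)n$, then $\cR\approx\min\{1,\sqrt{k/n}\}$.
\item[(iii)] If $r\ge\sqrt n\log(e\kappa)$ and $n\ge p-r/2$, then
\[
\cR\approx\sqrt{\frac rn}+\frac r{r+|n-p|}.
\]
\end{enumerate}
BCLDA attains each of the upper bounds.
\end{theorem}

\begin{proof}
The lower bounds are Theorems \ref{t:4} and \ref{t:5}. For the upper bounds, note that regret never exceeds one. On $\Theta_+$ we have $\Delta^2\le2M$, so Theorem \ref{t:1} gives (i). Theorems \ref{t:2} and \ref{t:3} give (ii). In (iii) the rate is at least $1/2$ unless $n-p>r$, and then Theorem \ref{t:2} applies with $k\le2r$.
\end{proof}

\section{Comparison with SRLDA when $n<p$}\label{s:ex}

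Let $\Sigma=I-(1-\eta)vv^T$ and $\mu=av$, where $v$ is a unit vector. Take $n_0=n_1$ and $\pi_0=\pi_1$. Let first $\eta\to0$, and then $n\to\infty$ with $p/n\to J>1$. In the first limit, $\bar x_1-\bar x_0=av+\zeta$ with $\zeta\sim N(0,\frac4n(I-vv^T))$.

With the small spike discarded, SRLDA is \eqref{eq:lda} with $H=I$. Since $|\zeta|^2\to4J$, its error tends to $\Phi\{-a^2/(4\sqrt J)\}$, where $\Phi$ is the standard normal distribution function.

Now let $H$ be the projector onto the kernel of the pooled sample covariance matrix. This is the invariant rule of Ahn and Marron \cite{AM}. The kernel contains $v$, and $|H\zeta|^2\to4(J-1)$. By Theorem \ref{t:3}, the limiting error of BCLDA is therefore at most
\[
\Phi\Big(-\frac{a^2}{4\sqrt{J-1}}\Big).
\]
As $J\downarrow1$ this tends to zero, while the error of SRLDA does not.

\section{Conclusion}\label{s:end}

The results lead to three conclusions.
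\begin{itemize}
\item[(1)] Spikes need not be detected or counted. One closed-form rule attains every rate in Theorem \ref{t:main}.
\item[(2)] Small spikes remain useful when $n<p$. Away from $n=p$, their depth does not affect the minimax rate.
\item[(3)] Near $n=p$, small spikes cost more than large ones. At $n=p$, a bounded number of them prevents every classifier from approaching the benchmark uniformly.
\end{itemize}
Near $n=p$ the exact rate remains open when $r<\sqrt n\log(e\kappa)$ or $n<p-r/2$. We have not optimized the logarithms or constants, and we report no numerical experiments. Several classes and non-Gaussian data are natural next cases.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Theorem \ref{t:1}}

In all proofs we may assume that $n$ is large. Put $w=n^{-1/2}$. We use the following facts about a standard Gaussian $a\times b$ matrix with $a\ge b$. Its expected norm is at most $\sqrt a+\sqrt b$, and its singular values lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}. Its least singular value is below $x$ with probability at most $2.35x\sqrt b$ \cite{SST}.

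For any $s\in\R^n$, let $\Pp_s$ be the law \eqref{eq:model}. Let $f(s)=f(A,s)$ be the density of $A$ under $\Pp_s$ with respect to its law at $s=0$, and let $F=\log f$. Given $A$, the matrix $Y$ has density proportional to $\exp(-\|Z\|_F^2/2)$ with respect to the invariant probability on the compact $O(p)$-orbit $\{Y:Y^TY=A\}$. Hence $F$ is smooth in $s$, and
\begin{equation}\label{eq:F}
\begin{gathered}
F(s)=\log\E_0[\exp(s^TY^T\Sigma^{-1}\mu)\mid A]-\Delta^2|s|^2/2,\\
\nabla F=\E_s[Z^T\Sigma^{-1/2}\mu\mid A].
\end{gathered}
\end{equation}
The best invariant classifier chooses class $1$ when $\pi_1f(s_1)>\pi_0f(s_0)$. By \eqref{eq:F}, $-\nabla^2F\preceq\Delta^2I$. So Theorem \ref{t:1} is the case $\Lambda=1+\Delta^2$ of the following statement.

\begin{proposition}\label{p:1}
Let Assumptions \ref{a:1} and \ref{a:2} hold. Suppose that $\Lambda\ge1$ and
\begin{equation}\label{eq:curv}
\E_s\big(\lambda_{\max}(-\nabla^2F)-\Lambda\big)_+\le1/n\qquad\text{whenever }|s|^2\le n .
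\end{equation}
Then $\Reg(\hat\psi,\theta)\le C\delta$, where $\delta^2=\Lambda k\log^2n/n$.
\end{proposition}

The plan is to show that $\nabla F$ is close to $\nabla\log q$. An exact identity bounds the part of $P_b\nabla F$ orthogonal to $P_bs$ in terms of $N=Z^TZ$. Lemma \ref{l:flat} shows that $N$ is nearly scalar on most bands, and Lemma \ref{l:sphere} identifies the remaining part.

All scalar quantities below are unchanged when the sample space $\R^n$ is rotated. In computing their expectations under $\Pp_s$, we may therefore use either of two representations.
\begin{itemize}
\item[(S1)] The vector $s$ is uniform on its sphere. Given $A$, it then has density proportional to $e^F$.
\item[(S2)] The vector $s=s_t$ is fixed and $h=\gamma s+h^\perp$, where $|\gamma|\le1/\nu$. Here $h^\perp$ is independent of $A$ and uniform on a sphere in $s^\perp$ with radius in $[1/2,1]$.
\end{itemize}

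\subsection*{The noise is nearly scalar on most bands}

Let $\osc_bN$ be the largest minus the smallest eigenvalue of the compression of $N$ to band $b$. Put $H_d(x)=x^2/(d+x)$. On $[0,\infty)$ this function is convex, increasing and $1$-Lipschitz, and $\min(d,x^2/d)\le2H_d(x)$. Let $K=\lceil\sqrt n\log(\kappa n^6)\rceil+2$. Among all runs of $K$ consecutive finite band indices, let $\cB$ be the first that contains the most eigenvalues.

\begin{lemma}\label{l:flat}
For every $s$,
\[
\E_s\sum_{b\notin\cB,\ b<\infty}d_b\le2r+C,\qquad
\E_s\sum_{b\in\cB}H_{d_b}(w\osc_bN)\le CK\log n .
\]
\end{lemma}

\begin{proof}
Let $\Sigma'$ be $\Sigma$ with its spikes replaced by $\sigma^2$. Then $Y-\Sigma'^{1/2}Z$ has rank at most $r+1$. With probability $1-C/n$, the singular values of $Z$ lie in $[n^{-3/2},n^{3/2}]$. By interlacing, all but $2r+2$ nonzero eigenvalues of $A$ then lie in $[\sigma^2n^{-3},\kappa\sigma^2n^3]$. This proves the first bound.

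\emph{Step 1.} Suppose for now that $Y=\Gamma Z$, with any invertible $\Gamma$. We claim that for $1\le a\le cn^{1/4}$,
\begin{equation}\label{eq:mgf}
\log\E\exp\sum_{b\in\cB}\Big(\frac{aw}4\osc_bN-5d_b\Big)_+\le Ca^2K .
\end{equation}
Condition on $A$ and work in an eigenbasis of its range. There $A$ is a positive diagonal matrix $T$, and $Y=UT^{1/2}$ with $U^TU=I$. Using the invariant probability $dU$, define
\[
\mathcal I(T)=\int\exp\{-\tfrac12\tr(TU^T(\Gamma\Gamma^T)^{-1}U)\}\,dU .
\]
For symmetric arguments, $\mathcal I$ is a symmetric, convex and decreasing function of the eigenvalues. For symmetric $E$,
\begin{equation}\label{eq:ratio}
\E[e^{\tr(EN)/2}\mid A]=\mathcal I(T')/\mathcal I(T),\qquad T'=T-T^{1/2}ET^{1/2}.
\end{equation}
Take $E$ block diagonal, with $E_b=aw(v_bv_b^T-v_b'v_b'^T)$ for $b\in\cB$ and $E_b=0$ otherwise. Here $v_b,v_b'$ are unit vectors in band $b$.

Let $L_b=l_{\max}e^{-bw}$, and fix $x>0$. We bound $\tr(x-T_b')_+-\tr(x-T_b)_+$ in three cases.
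\begin{itemize}
\item If $(1-aw)e^{-w}L_b\ge x$, both terms vanish.
\item If $(1+aw)L_b\le x$, the difference is $\tr(E_bT_b)\le aw^2L_b$. These terms sum to at most $2awx$.
\item At most $Ca$ bands remain. Each contributes at most $awL_b\le Cawx$.
\end{itemize}
The total is thus at most $\vartheta x$, where $\vartheta=Ca^2w$. We choose $c$ so that $\vartheta\le1/4$.

Let $l_1\le l_2\le\cdots$ be the eigenvalues in $\cB$, and put $l_0=0$. Take $x=l_j$. The sum of the $j$ smallest eigenvalues of $T'_\cB$ is at least
\[
jl_j-\tr(l_j-T'_\cB)_+\ge\sum_{i\le j}l_i-\vartheta l_j=\sum_{i\le j}l_i^*,
\qquad l_i^*=(1-\vartheta)l_i+\vartheta l_{i-1}.
\]
The sequence $l^*$ is nondecreasing, so it weakly supermajorizes the spectrum of $T'_\cB$. Decreasing symmetric convex functions preserve this order \cite[Ch.~3]{MOA}. Applying \eqref{eq:ratio} to both matrices gives
\[
\E[e^{\tr(EN)/2}\mid A]\le\E\Big[\exp\Big\{\frac\vartheta2\sum_i\Big(1-\frac{l_{i-1}}{l_i}\Big)N_{ii}\Big\}\Bigm|A\Big].
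\]
The weights $1-l_{i-1}/l_i$ lie in $[0,1]$, and their sum is at most $1+Kw\le2Kw$. Hence the last sum is at most $\mathcal N(Z)^2$, the sum of the $\lceil2Kw\rceil$ largest eigenvalues of $N$ (or of all, if there are fewer). The function $\mathcal N$ is $1$-Lipschitz, and $(\E\mathcal N)^2\le CKwn$. Gaussian concentration \cite{BLM} gives $\log\E e^{\vartheta\mathcal N^2/2}\le Ca^2K$.

Choose a $1/4$-net of the unit sphere of band $b$ with at most $9^{d_b}$ points. Some pair $v_b,v_b'$ from the net has $\tr(E_bN)\ge aw\osc_bN/2$. Since $81<e^5$,
\[
\exp\Big(\frac{aw}4\osc_bN-5d_b\Big)_+\le1+\operatorname*{average}_{v_b,v_b'}\,e^{\tr(E_bN)/2}.
\]
The product over $b\in\cB$ expands into at most $2^K$ averages of terms $e^{\tr(EN)/2}$. Each term has conditional expectation at most $\E[e^{\vartheta\mathcal N^2/2}\mid A]$. This proves \eqref{eq:mgf}.

\emph{Step 2.} Return to \eqref{eq:model} and use (S1). In a suitable orthonormal basis of $\R^p$, the rows of $Z$ are $z_1,\dots,z_p$ and those of $\Sigma^{-1/2}Y$ are $y=z_1+\Delta s$ and $z_2,\dots,z_p$. Let $\tilde Z$ have rows $\sqrt n\,y/|y|,z_2,\dots,z_p$, and put $x_b=w\osc_b(\tilde Z^T\tilde Z)$. Then $\sum_b|w\osc_bN-x_b|\le w(|z_1|^2+n)$, which has mean $2\sqrt n$. It is therefore enough to bound $\E\sum_{b\in\cB}H_{d_b}(x_b)$.

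Given $|y|$, we have $Y=\Gamma\tilde Z$ for a fixed invertible $\Gamma$, and the first row of $\tilde Z$ is uniform on its sphere. Let $\zeta$ be an independent copy of $\chi_n/\sqrt n$ conditioned on $[1,1+1/n]$, an event of probability at least $cw$. The relative entropy of $\zeta\tilde Z$ with respect to a standard Gaussian matrix is at most $\log\{1/(cw)\}+np/n^2\le C\log n$.

Multiplication by $\zeta$ preserves the bands and $\cB$, and it does not decrease $x_b$. The entropy inequality $\E_PG\le\mathrm{KL}(P\|P')+\log\E_{P'}e^G$ and \eqref{eq:mgf} give
\[
\E\sum_{b\in\cB}a^{-1}(x_b-20d_b/a)_+\le CK .
\]
Let $a_*$ be the largest power of two below $cn^{1/4}$. Considering separately $x\le40d/a_*$, $x\ge40d$, and the ranges $40d/a\le x<80d/a$, we find
\[
H_d(x)\le\frac{1600d}{a_*^2}+160\sum_{a=1,2,4,\dots,a_*}a^{-1}(x-20d/a)_+ .
\]
Summing over $b\in\cB$ completes the proof.
\end{proof}

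\subsection*{An inequality on the sphere}

Write $\rho=|s|$, and define
\[
\lambda=\frac{n-1+s\cdot\nabla F}{\rho^2},\qquad \xi=\nabla F-\lambda s,\qquad
L=\lambda_{\max}(-\nabla^2F)_++\frac{n+|s\cdot\nabla F|}{\rho^2}.
\]

\begin{lemma}\label{l:sphere}
Let $F$ be smooth on $\R^n$, and let $s$ have density proportional to $e^F$ on the sphere of radius $\rho$. For an orthogonal projector $P$ of rank $d$, put $\varrho=|Ps|$, $u=Ps/\varrho$ and $X=\varrho|(P-uu^T)\nabla F|$. Then
\[
\E|P\xi+(d-2)_+u/\varrho|^2\le C\,\E[L\{1+\min(d,X^2/d)\}].
\]
If $d\ge3$, then also $d\,\E\varrho^{-2}\le27\E L$.
\end{lemma}

\begin{proof}
Let the subscript $S$ denote derivatives on the sphere, and let $\mathcal L\varphi=\tr\nabla_S^2\varphi+\nabla_SF\cdot\nabla_S\varphi$. The integrated Bochner formula \cite{BGL} is
\[
\E(\mathcal L\varphi)^2=\E\big[\|\nabla_S^2\varphi\|_F^2+(\mathrm{Ric}-\nabla_S^2F)(\nabla_S\varphi,\nabla_S\varphi)\big].
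\]
On the tangent space, $\mathrm{Ric}=(n-2)I/\rho^2$ and $\nabla_S^2\varphi=\nabla^2\varphi-(s\cdot\nabla\varphi)I/\rho^2$. So if $\varphi$ is homogeneous of degree one and $|\nabla\varphi|\le1$, then
\begin{equation}\label{eq:boch}
\mathcal L\varphi=\tr\nabla^2\varphi+\xi\cdot\nabla\varphi,\qquad
\E(\mathcal L\varphi)^2\le2\E\|\nabla^2\varphi\|_F^2+3\E L .
\end{equation}
Linear functions give $\E|P\xi|^2\le3d\,\E L$, which settles the case $d\le2$.

Let $d\ge3$. Then $\varrho^{-2}$ is integrable, and the next two computations are justified by approximating $\varrho$ with $(\varrho^2+\eta|s|^2)^{1/2}$. Put $R=\mathcal L\varrho=(d-1)/\varrho+u\cdot\xi$. Integration by parts gives $\E(R/\varrho)=\E|\nabla_S\varrho|^2/\varrho^2\le\E\varrho^{-2}$. Thus $(d-2)\E\varrho^{-2}\le\E(|P\xi|/\varrho)$, and Cauchy--Schwarz gives the second claim. Since $\|\nabla^2\varrho\|_F^2=(d-1)/\varrho^2$, \eqref{eq:boch} now gives $\E R^2\le57\E L$.

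The vector $P\xi+(d-2)u/\varrho$ has component $R-1/\varrho$ along $u$, which we have just bounded. Its orthogonal component has length $X/\varrho$.

Condition on $\varrho$ and $(I-P)s$, and write $\E'$ for the conditional expectation. On the unit sphere in the range of $P$, the vector $u$ has a log-density $G$ with $|\nabla_SG|=X$ and $-\nabla_S^2G\preceq BI$, where
\[
B=\varrho^2L+\varrho R-(d-1)\le\varrho^2L+\frac{\varrho^2R^2}{2(d-1)}-\frac{d-1}2 .
\]
Let $\chi=X^2/(d^2+X^2)$. Integrating the divergence of $\chi e^G\nabla_SG$ gives
\begin{align*}
\E'\chi X^2&\le\E'[\chi\{d-1+2(1-\chi)\}B]\\
&\le\varrho^2\E'[(d+1)\chi L+R^2]-\tfrac29d^2\,\E'\chi .
\end{align*}
Since $\chi(d^2+X^2)=X^2$, we obtain $\frac29\E(X/\varrho)^2\le\E[(d+1)\chi L+R^2]$. Finally, $d\chi\le\min(d,X^2/d)$.
\end{proof}

\subsection*{Proof of Proposition \ref{p:1}}

We may assume $\delta\le1$, so that $\Lambda\le\sqrt n\le k$. Fix $t$ and work under $\Pp_s$ with $s=s_t$. Let $\varrho_b,u_b,X_b$ be the quantities of Lemma \ref{l:sphere} for $P=P_b$.

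\emph{Step 1: an identity.} For antisymmetric $\Omega$, the maps $Y\mapsto Y\exp(\tau\Omega A)$ preserve the orbit $\{Y^TY=A\}$ and commute with $O(p)$. They therefore preserve its invariant probability. Differentiating the integral of $\exp(-\|Z\|_F^2/2)$ at $\tau=0$ gives $\E[\tr(Z^T\Sigma^{-1/2}Y\Omega A)\mid A]=0$. Put $\bar N=\E[N\mid A]$. By \eqref{eq:F}, the matrix $A(\bar N+\nabla F\,s^T)$ is symmetric, that is,
\[
A\,\nabla F\,s^T-s\,\nabla F^TA=\bar NA-A\bar N .
\]
On a finite band, $A$ is a multiple of $I+E$ with $\|E\|\le w$. Compressing to that band and taking operator norms gives
\begin{equation}\label{eq:Xb}
X_b\le w\osc_b\bar N+2w\varrho_b|P_b\nabla F| .
\end{equation}
On the kernel, \eqref{eq:F} gives $P_\infty\nabla F=-\Delta^2P_\infty s$, so $X_\infty=0$.

\emph{Step 2: the gradient.} The information identity and \eqref{eq:curv} give $\E(s\cdot\nabla F)^2\le2\Lambda\rho^2$. As $\rho^2\ge cn$, it follows that $\E(L-C\Lambda)_+\le C\Lambda/n$. Hence $\E[LG]\le C\Lambda(1+\E G)$ for any random variable $0\le G\le2n$.

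Let $\mathcal D=\E|\xi+\sum_bc_bu_b/\varrho_b|^2$. Apply Lemma \ref{l:sphere} given $A$, using (S1). Then $\mathcal D$ is finite and
\[
\mathcal D\le C\Lambda\,\E\sum_b\{1+\min(d_b,X_b^2/d_b)\}.
\]
For finite $b\notin\cB$, bound the minimum by $d_b$. For $b\in\cB$, use \eqref{eq:Xb}, Jensen's inequality for $H_{d_b}(w\osc_b\,\cdot\,)$, and Lemma \ref{l:flat}. For the last term of \eqref{eq:Xb}, note that
\[
\varrho_b|P_b\nabla F|\le\varrho_b|P_b\xi+c_bu_b/\varrho_b|+d_b+|\lambda|\varrho_b^2 .
\]
Thus $w\E\sum_b\varrho_b|P_b\nabla F|\le\sqrt{\mathcal D}+C\sqrt n$. Altogether $\mathcal D\le C\Lambda(k\log^2n+\sqrt{\mathcal D})$, so $\mathcal D\le Cn\delta^2$. The second claim of Lemma \ref{l:sphere} similarly gives
\begin{equation}\label{eq:inv}
\E\sum_{d_b\ge3}d_b/\varrho_b^2\le Cn\delta^2 .
\end{equation}

Put $V=\nabla(F-\log q)$. Its part orthogonal to $s$ is that of $\xi+\sum_bc_bu_b/\varrho_b$. Also $s\cdot V=s\cdot\nabla F$, because $q$ is homogeneous of degree zero. With (S2) we conclude that
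\begin{equation}\label{eq:V}
\E|V|^2\le Cn\delta^2,\qquad \E(h\cdot V)^2\le C\delta^2 .
\end{equation}

\emph{Step 3: the error.} Take $s=s_0$ or $s=s_1$. By (S2), \eqref{eq:inv} and Markov's inequality, with probability $1-C\delta^2$,
\[
\sum_{d_b\ge3}\frac{|P_bh|^2+d_b(h\cdot u_b)^2}{\varrho_b^2}\le\frac19 .
\]
For these bands and all $t\in[0,1]$, we then have $|P_bs_t|\ge\frac23\varrho_b\ge2|P_bh|$. Therefore
\[
-\partial_t^2\log|P_bs_t|
\le\frac{4\varrho_b^2(h\cdot u_b)^2+4|P_bh|^4}{|P_bs_t|^4}-\frac{|P_bh|^2}{|P_bs_t|^2}
\le21\frac{(h\cdot u_b)^2}{\varrho_b^2}.
\]
Since $\partial_t^2\log|s_t|\le1/\nu$, this gives $\partial_t^2\log q(s_t)\le C$. So there is an event, determined by $A$ and of probability $1-C\delta^2$ in both classes, on which $q(s_t)$ is finite and $q(s_t)\ge c\min\{q(s_0),q(s_1)\}$ for all $t$.

The regret is the integral of $|\pi_1f(s_1)-\pi_0f(s_0)|$ over the set where $\hat\psi$ disagrees with the best invariant classifier. Put $g_t=f(s_t)/q(s_t)$ and $D=\min\{1,|\log(g_1/g_0)|\}$. On that set, $D\ge\min(1,|W|)$ and
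\begin{align*}
|\pi_1f(s_1)-\pi_0f(s_0)|&\le\min\{q(s_0),q(s_1)\}\,|g_1-g_0|\\
&\le\min\{q(s_0),q(s_1)\}\max(g_0,g_1)\,D .
\end{align*}
There is a subinterval of $[0,1]$ on which $\log g_t$ changes by $D$ while $g_t\ge\max(g_0,g_1)/e$. At least half of this change occurs where $|\partial_t\log g_t|\ge D/2$. Since $\partial_t\log g_t=h\cdot V$, integration over $A$ gives
\begin{equation}\label{eq:reg}
\Reg(\hat\psi,\theta)\le C\delta^2+C\int_0^1\E_{s_t}\big[|h\cdot V|\,\mathbf 1\{2|h\cdot V|\ge\min(1,|W|)\}\big]\,dt .
\end{equation}
Dropping the indicator and using \eqref{eq:V} completes the proof. \qed

\section{Proof of Theorem \ref{t:2}}

Let $d=n-p$, the rank of $P_\infty$. We may assume $k\log^4n\le d$, so $d\ge\sqrt n$. Let $C_1,C_2$ be large constants. Theorem \ref{t:1} covers $\Delta\le C_1$, so suppose $\Delta>C_1$. Write $\varrho=\varrho_\infty$ and $u=u_\infty$.

In the notation of Step 2 of Lemma \ref{l:flat}, $\Delta P_\infty s=-P_\infty z_1$. The kernel of $A$ lies in the $(d+1)$-dimensional space orthogonal to $z_2,\dots,z_p$, which is independent of $z_1$. Hence
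\begin{equation}\label{eq:null}
\Pp_s(\varrho^2>2d/\Delta^2)\le e^{-cd}.
\end{equation}

\emph{Case 1: $\Delta^2\ge C_2(n/d)\log n$.} We show that the error of $\hat\psi$ is itself at most $C/n$. Take $s=s_0$; the other class is treated in the same way. Write $q=q'q''$, where $q''$ is the factor with $b=\infty$.

Let $a=\sum_{b<\infty}c_b\le n$. The function $|y|^{-a}q'(y)$ is harmonic outside subspaces of codimension at least three. Along a Brownian motion $B$ started at $s$, it is therefore a positive supermartingale. Stop $B$ at the time $\tau$ when its angle with $s$ reaches the angle $\phi$ between $s_0$ and $s_1$. Note that $\sin^2\phi\le1/\nu$.

At any bounded stopping time $\tau'\le\tau$, we have $\E|B_{\tau'}|^2=\rho^2+n\E\tau'$ and $(n-1)\E\tau'\le\sin^2\phi\,\E|B_{\tau'}|^2$. Thus $\tau$ is finite and $\E|B_\tau|^2\le\rho^2/(1-2/\nu)$. Jensen's inequality gives $\E|B_\tau|^{-a}\ge c\rho^{-a}$. The direction of $B_\tau$ is independent of its length and has the law of the direction of $s_1$ under (S2). It follows that $\E[q'(s_1)/q'(s_0)]\le C$. So this ratio is below $n$ with probability $1-C/n$.

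By (S2) and \eqref{eq:null}, with probability $1-C/n$ we also have
\[
|u\cdot h^\perp|\le C\sqrt{\frac{\log n}n},\qquad |P_\infty h^\perp|^2\ge\frac d{8n},\qquad
y^2:=\frac d{n\varrho^2}\ge\frac{C_2\log n}{2d}.
\]
For large $C_2$ this gives
\[
\frac{|P_\infty s_1|^2}{\varrho^2}\ge1-\frac Cn-Cy\sqrt{\frac{\log n}d}+\frac{y^2}8\ge1+\frac{C_2\log n}{32d}.
\]
Since $(|s_1|/|s_0|)^{d-2}\le C$, we get $q''(s_1)/q''(s_0)\le n^{-2}$. Hence $q(s_1)/q(s_0)<1/n$ with probability $1-C/n$. On this event $\hat\psi$ can err only if $\pi_0\le1/n$. So class $0$ contributes at most $C/n$ to the error.

\emph{Case 2: $\Delta^2<C_2(n/d)\log n$.} Take $\Lambda=1+\Delta^2$, so that $\delta\le1$. We use the indicator in \eqref{eq:reg} by showing that $W$ is rarely near zero. Fix $s=s_t$ and use (S2). Let
\[
\omega=(1-\varrho^2/\rho^2)^{1/2},\qquad \zeta=(u-\varrho s/\rho^2)/\omega .
\]
Decompose $h^\perp=h'+h''$, where $h'$ is the projection onto the $d$-dimensional span of the unit vector $\zeta$ and $\ker A\cap s^\perp$. Then $P_\infty h''=0$. By \eqref{eq:null}, \eqref{eq:inv} and Markov's inequality, the following event has probability $1-C\delta^2$:
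\[
\varrho^2\le\frac{2d}{\Delta^2},\qquad \frac d{8n}\le|h'|^2\le\frac{\varrho^2}{16},\qquad
|P_bh''|\le\frac{\varrho_b}4\ \text{ whenever }d_b\ge3 .
\]
It is determined by $(A,h'')$. Condition on a value of $(A,h'')$ in this event. Then $h'$ is uniform on a sphere, and $x=h'\cdot\zeta$ has density at most $C\sqrt n$.

For $|\tau|\le1$, the length $|s+\tau h|$ does not depend on $x$, while
\begin{align*}
|P_\infty(s+\tau h)|^2&=\{(1+\tau\gamma)\varrho+\tau\omega x\}^2+\tau^2(|h'|^2-x^2),\\
P_b(s+\tau h)&=\{1+\tau\gamma-\tau x\varrho/(\omega\rho^2)\}P_bs+\tau P_bh''\qquad(b<\infty).
\end{align*}
Thus $\partial_x\log|P_\infty(s+\tau h)|$ is $\tau$ times a number that is at least $1/(4\varrho)$. For the other bands with $d_b\ge3$, we have $|\partial_x\log|P_b(s+\tau h)||\le C|\tau|\varrho/\rho^2$. Taking $\tau=1-t$ and $\tau=-t$ shows that, for large $C_1$,
\[
-\partial_xW\ge\frac{d-2}{4\varrho}-C\varrho\ge c\Delta\sqrt d .
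\]
The conditional density of $W$ is therefore at most $C\sqrt{n/d}/\Delta$.

Given $A$, we have $|h\cdot V|\le\epsilon:=C|V|\sqrt{\log n/n}$, except with probability $n^{-2}$. So the integrand in \eqref{eq:reg} is at most
\[
2\E(h\cdot V)^2+n^{-2}\E|V|+\E[\epsilon\mathbf 1\{|W|\le2\epsilon\}].
\]
In the last term, use the density bound on the event above and Cauchy--Schwarz on its complement. By \eqref{eq:V},
\[
\Reg(\hat\psi,\theta)\le C\delta^2\Big(1+\frac{\sqrt{n/d}}\Delta\Big)\log n\le C\frac kd\log^4n .
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{t:3}}

We verify \eqref{eq:curv} with $\Lambda=C$. Take $\sigma=1$, and split $\R^p$ into the spectral subspaces of $\Sigma$ for $[1,\infty)$ and $(0,1)$. Mark the corresponding parts of $Y,Z,\Sigma,\mu$ by $+$ and $-$. The first subspace has dimension $p_+\ge(1+1/M)n$. Assumption \ref{a:3} gives $\mu_+^T\Sigma_+^{-1}\mu_+\le2M$ and $|\mu_-|^2\le2M$.

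Given $Z_-$, put $B=A-Y_-^TY_-$. The Lebesgue density of $A$ is zero unless $B\succ0$. In that case it is a constant times
\begin{equation}\label{eq:dens}
(\det B)^{(p_+-n-1)/2}\int\exp\{-\tfrac12\|\Sigma_+^{-1/2}(UR-\mu_+s^T)\|_F^2\}\,dU .
\end{equation}
Here $U$ runs over $p_+\times n$ orthonormal frames, and $R$ is any square matrix with $R^TR=B$.

Replace $s$ by $s+\tau v$ with $|v|=1$, keeping $A$ and $Z_-$ fixed. With $b=Y_-^T\mu_-$, the matrix $B$ becomes
\[
B(\tau)=B-\tau(bv^T+vb^T)-\tau^2|\mu_-|^2vv^T .
\]
Let $\beta=|\mu_-|^2+b^TB^{-1}b$ and $R(\tau)=R-R^{-T}(\tau b+\frac12\tau^2\beta v)v^T$. Then $R(\tau)^TR(\tau)=B(\tau)+O(\tau^3)$, so we may use $R(\tau)$ to compute second derivatives at zero.

There $(\log\det B)''\ge-4\beta\|B^{-1}\|$. The second derivative of the exponent in \eqref{eq:dens} is at least
\[
-|\Sigma_+^{-1/2}(UR^{-T}b+\mu_+)|^2-\beta\|Z_+\|\,\|B^{-1}\|^{1/2}.
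\]
The second derivative of the logarithm of a mixture is at least the posterior mean of those of its components. Differentiation under the integral is allowed, because the high power of $\det B$ makes \eqref{eq:dens} and its first two derivatives vanish at singular $B$. Mixing over $U$ and $Z_-$ gives $\lambda_{\max}(-\nabla^2F)\le\E_s[\Xi\mid A]$, where
\[
\Xi=4M+\beta\big(2+\|Z\|\,\|B^{-1}\|^{1/2}+2p\|B^{-1}\|\big),\qquad B=Y_+^TY_+ .
\]

Now $|b|\le C(\sqrt n+\|Z\|)$. Deleting the row of $\Sigma_+^{-1/2}Y_+$ in the direction of its mean shows that $B\succeq\tilde Z^T\tilde Z$ for a standard Gaussian $(p_+-1)\times n$ matrix $\tilde Z$. Outside an event of probability $Ce^{-cn}$, we thus have $\|Z\|\le C\sqrt n$ and $\|B^{-1}\|\le C/n$, so $\Xi\le C$. The diagonal entries of $(\tilde Z^T\tilde Z)^{-1}$ have the law $1/\chi^2_{p_+-n}$, so $\E\Xi^2\le n^C$. Hence $\E(\Xi-C)_+\le1/n$, and Proposition \ref{p:1} applies. \qed

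\section{Proof of Theorem \ref{t:4}}

We first show that eigenvalues with relative spacing of order $m^{-1/2}$ can be resolved from $m$ observations. The proof uses an estimator of the type studied by Bai and Ding \cite{BD}, and spectral averaging as in Simon and Wolff \cite{SW}. In the two lemmas, constants depend only on a number $\beta\ge3$.

\begin{lemma}\label{l:loc}
There are constants $c,m_0,H,t_*$ with the following property. Let $p\le\beta m$ and $m_0\le D\le\min(p,cm)$. Let $\Sigma=\diag(t_1,\dots,t_D,1,\dots,1)$, where the $\log t_j$ are independent and uniform on
\[
I_j=\log t_*+jH/\sqrt m+[0,1].
\]
Let $Z$ be a standard Gaussian $p\times m$ matrix, and let $(l_i,u_i)$, $i\le D$, be the leading eigenpairs of $\Sigma^{1/2}ZZ^T\Sigma^{1/2}$. Put $\phi_i=\sqrt{m/l_i}\,\Sigma^{1/2}u_i$.

Then there are vectors $\varphi_1,\dots,\varphi_D$, each zero or equal to some $\phi_i$, with the choice determined by the sample and population eigenvalues alone, and an event $\Omega$ of probability $1-Ce^{-cm}$, such that
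\[
\E\Big[\mathbf 1_\Omega\sum_j\varphi_j(j)^2\Big]\ge\frac D4,\qquad
\Big\|\sum_j\varphi_j\varphi_j^T\Big\|\le C\ \text{ on }\Omega .
\]
Here $\varphi_j(j)$ is the $j$th coordinate of $\varphi_j$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $\|Z\|\le(\sqrt\beta+2)\sqrt m$ and the first $D$ rows of $Z$ have singular values in $[\sqrt m/2,2\sqrt m]$. Let $l_1,\dots,l_m$ be all the eigenvalues of $Z^T\Sigma Z$, and put
\[
\hat t_i=\Big(\sum_{i'\ne i}\frac1{l_i-l_{i'}}\Big)^{-1}.
\]
Assign each $i\le D$ to the $j$ that minimizes $|\log(\hat t_i/t_j)|$, arbitrarily if this is undefined. Set $\varphi_j=\phi_i$ if $i$ is the only index assigned to $j$, and $\varphi_j=0$ otherwise.

Let $\Psi=(\phi_1,\dots,\phi_D)$. Then $\|Z^T\Psi\|=\sqrt m$. On $\Omega$, the last $p-D$ rows of $\Psi$ have norm at most $\sqrt{m/l_D}\le2$. The lower bound on singular values in $\Omega$ then bounds the first $D$ rows by $C$. This proves the second claim.

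Fix $j$ and a small $\epsilon>0$. In the rest of this proof, $C$ does not depend on $\epsilon,H,t_*$. Write $Z^T\Sigma Z=B+t_jzz^T$, where $z$ is row $j$ of $Z$. For $x>0$ let $G=x(x-B)^{-1}$. The number $x$ is an eigenvalue $l_i$ exactly when $t_j=t(x):=x/(z^TGz)$. In that case the eigenvector of $Z^T\Sigma Z$ is proportional to $Gz$, and
\begin{equation}\label{eq:sec}
\begin{gathered}
\phi_i(j)^2=\frac m{|Gz|^2},\qquad
u_i(j)^2=\frac{z^TGz}{|Gz|^2}=\Big(\frac{d\log t}{d\log x}\Big)^{-1},\\
\frac x{\hat t_i}=\tr G-\frac{z^TG^3z}{z^TG^2z}.
\end{gathered}
\end{equation}
The last identity follows by differentiating $\det(y-B)\{1-t_jz^T(y-B)^{-1}z\}$ twice at $y=x$.

Among $x$ with $\log(x/m)\in I_j$, call $x$ \emph{good} if
\[
\|G-I\|_F^2\le\epsilon^2m,\qquad |z^TGz-\tr G|\le\sqrt m/\epsilon,\qquad |Gz|^2\le3m/2 .
\]
We estimate the measure of the good set under $d\log x$. Let $b_i$ be the eigenvalues of $B$, so that $\|G-I\|_F^2=\sum_ib_i^2/(x-b_i)^2$. On $\Omega$, for large $t_*$, the top $D-1$ of them are within a factor $5$ of the ordered numbers $mt_{j'}$, $j'\ne j$. The others are at most $Cm$.

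Hence at most $C\sqrt m/H$ of the $b_i$ are within a factor $2$ of the range of $x$. The rest contribute at most $4D+Cm/t_*^2$ to the sum, which is below $\epsilon^2m/2$ for small $c$ and large $t_*$. Each nearby $b_i$ satisfies
\[
\int\min\{\epsilon^2m,\ b_i^2/(x-b_i)^2\}\,d\log x\le C\epsilon\sqrt m .
\]
By Markov's inequality, the first condition fails on a set of measure at most $C/(H\epsilon)$. Where it holds, the other two fail with probability at most $C\epsilon$ over $z$, by the inequalities of Chebyshev and Markov. The good set therefore has expected measure at least $1-C\epsilon-C/(H\epsilon)$.

At a good $x$ we have $|\tr G-m|\le\epsilon m$ and $\|G\|\le2\sqrt m$. So \eqref{eq:sec} gives
\[
t(x)=\frac xm\{1+O(\epsilon)\},\quad u_i(j)^2>\frac12,\quad \phi_i(j)^2\ge\frac12,\quad
\Big|\log\frac{\hat t_i}{t(x)}\Big|\le\frac C{\epsilon\sqrt m}.
\]
The map $\log x\mapsto\log t(x)$ has derivative at least one on the good set. It is injective there, since two orthonormal vectors cannot both have $u(j)^2>1/2$. As $t_j$ is independent of $(B,z)$, a good eigenvalue exists with probability at least $1-C\epsilon-C/(H\epsilon)$.

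On $\Omega$ its index is at most $D$. It is assigned to $j$ unless another $\log t_{j'}$ lies within $2C/(\epsilon\sqrt m)$ of $\log t_j$, which has probability at most $C/(H\epsilon)$. Choose $\epsilon$ small and then $H$ large. In expectation, at least $0.9D$ indices $j$ then receive a good eigenvalue while $\Omega$ holds. Each remaining sample index can spoil uniqueness for at most one $j$. So the first expectation in the lemma is at least $0.8D/2$.
\end{proof}

Call a pair $s_0,s_1\in\R^m$, with difference $h$, \emph{regular} if
\[
\beta^{-1}\le|h|\le\beta,\qquad |h\cdot s_i|\le\beta,\qquad m/\beta\le|s_i|^2\le\beta m .
\]
Consider deciding between $s_0$ and $s_1$, with equal prior probabilities, in the model \eqref{eq:model} with $m$ columns. The \emph{oracle error} is the least error of a function of $Y^TY$ when $(\mu,\Sigma)$ is known.

\begin{lemma}\label{l:gap}
There are constants $c,C,m_0$ such that, whenever $p\le\beta m$ and $m_0\le D\le\min(p,cm)$, some rotation-invariant prior on $(\mu,\Sigma)$ has the following properties.
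\begin{enumerate}
\item[(a)] $\Delta\le1$. All eigenvalues of $\Sigma$ lie in $[1,e^{C(1+D/\sqrt m)}]$, and at most $D$ of them differ from $1$.
\item[(b)] For every regular pair, the Bayes error based on $Y$ exceeds the prior mean of the oracle error by at least $c\sqrt{D/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be a large integer, and decrease $D$ so that $D=gS$ with $S$ an integer. Until the last line, constants other than $m_0$ do not depend on $g$. Draw $\Sigma$ as in Lemma \ref{l:loc}, with $m-2$ in place of $m$. Split the first $D$ coordinates into $S$ groups of size $g$. In each group give one uniformly chosen coordinate of $\omega\in\R^p$ a random sign, and set all other coordinates to zero. Put $\mu=\Sigma^{1/2}\omega/\sqrt m$, so that $\Delta^2=S/m$.

Finally apply a Haar rotation. This leaves the oracle error unchanged, and revealing it can only lower the Bayes error. We may therefore ignore it.

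Choose coordinates in $\R^m$ so that $s_i=(b\sqrt m,\tau_i,0,\dots,0)$. Then $c\le b\le C$, $|\tau_i|\le C$ and $\tau_1-\tau_0=|h|$. The first two columns of $\Sigma^{-1/2}Y$ are
\[
y_1=b\omega+z_1,\qquad y_2=\tau_i\omega/\sqrt m+z_2 .
\]
The other columns are independent of $\omega$ and the class.

\emph{The Bayes error.} Reveal $\Sigma$. Let $\mathbb Q_\tau$ be the law of $(y_1,\tau\omega/\sqrt m+z_2)$. Let $\omega,\omega'$ be conditionally independent draws from the posterior given $y_1$. Then
\[
1+\chi^2(\mathbb Q_\tau\|\mathbb Q_0)=\E\exp(\tau^2\omega\cdot\omega'/m).
\]
The groups are independent. Within a group, position $j$ has posterior probability proportional to $\cosh\{by_1(j)\}\ge1$. So the two positions agree with probability at most $\E\cosh\{b^2+bz_1(1)\}/g\le C/g$. Hence $\chi^2\le\{1+C/(gm)\}^S-1\le C\Delta^2/g$ for $\tau=\tau_0,\tau_1$. The Bayes error is therefore at least $1/2-C\Delta/\sqrt g$.

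\emph{The oracle error.} Apply Lemma \ref{l:loc} to the last $m-2$ columns, and put $B=\sum_{j:\,\omega_j\ne0}\varphi_j\varphi_j^T$. The statistic $y_2^TBy_1$ is a sum of terms $(m-2)l_i^{-1}(u_i\cdot\Sigma^{1/2}y_2)(u_i\cdot\Sigma^{1/2}y_1)$. For known parameters it is thus a function of $Y^TY$. Add independent $N(0,S)$ noise to it, and choose class $1$ if the result is positive. The mean error of this rule is
\[
\tfrac12-\tfrac12\E[\Phi(\tau_1U)-\Phi(\tau_0U)],\qquad
U=\frac{\omega^TBy_1}{\sqrt m\,(|By_1|^2+S)^{1/2}} .
\]
Always $|U|\le\Delta$. On $\Omega$, the matrix $B$ has rank at most $S$ and norm at most $C$. Averaging over $z_1$ then gives $\E|By_1|^2\le CS$ and $\E|\omega^TBz_1|\le C\sqrt S$. Averaging over the signs and then the positions gives $\E[\mathbf 1_\Omega\omega^TB\omega]\ge S/4$. By Jensen's inequality,
\[
\sqrt m\,\E U\ge c\sqrt S-C-\sqrt S\,\Pp(\Omega^c).
\]
For large $m_0$ this yields $\E U\ge c\Delta$. Expanding $\Phi$ at zero shows that the mean oracle error is at most $1/2-c\Delta+C\Delta^3$. Since $\Delta^2\le1/g$, a large fixed $g$ proves (b).
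\end{proof}

We also need a standard fact about diffuse priors.
\begin{itemize}
\item[(F)] Suppose that the data are $U$ and $V+TG$. Suppose that, given $U$, $V$ and the class, $G$ is a centred Gaussian vector whose law depends only on $U$ and whose support contains $V$. As $T\to\infty$, the Bayes error tends to that based on $U$ alone.
\end{itemize}
Indeed, replacing $V$ by zero changes the joint law of the class and the data by $o(1)$ in total variation. Apply (F) to the mean of the $n+1$ points, with a diffuse prior on $\mu_0$. It shows that, for any prior on $(\mu,\Sigma)$ in the parameter class, the minimax regret is at least the Bayes error based on $Y$ minus the mean oracle error.

To prove Theorem \ref{t:4}, use Lemma \ref{l:gap} with $m=n$ and $\beta=2M$. The pair in \eqref{eq:geom} is regular. By (a), the prior lies in $\Theta_+$ if $D\le r$. It also lies in $\Theta_+$ if $\kappa\ge\kappa_*:=e^{2C}$ and $D\le\sqrt n\log\kappa/(2C)$. Under either hypothesis of the theorem, one of these choices allows $D\ge c\min(k,n)$. \qed

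\section{Proof of Theorem \ref{t:5}}

Put $m=n-p+r$. Then $r/2\le m\le\min(n,r+|n-p|)$, so $m$ is large when $r_*$ is. We show that $\cR\ge cr/m$.

\emph{Step 1: the prior.} Draw $(\mu',\Sigma')$ from Lemma \ref{l:gap}, with $r-1$ rows, $m-1$ columns and $D\ge cr$. The constant $\beta$, which depends only on $M$, is fixed in Step 3. Let $Y_1,z,Z_2$ be standard Gaussian, where $Y_1$ has size $(p-r)\times n$. Define
\begin{gather*}
y=\pm\sqrt{n/m}\,s+z+Y_1^Tg,\\
Y_2=\sqrt{n/m}\,\mu's^T+\Sigma'^{1/2}Z_2+G\begin{pmatrix}Y_1\\y^T\end{pmatrix},\qquad
Y=\begin{pmatrix}Y_1\\\sqrt\eta\,y^T\\\eta Y_2\end{pmatrix}.
\end{gather*}
The sign is uniform, and $g$ and $G$ have independent centred Gaussian entries. All three are part of the prior.

Given the parameters, $Y$ has the form \eqref{eq:model}. As $\eta\to0$, we have $\mu\to0$ and $\Sigma\to\diag(I_{p-r},0)$. Replace the top $p-r$ eigenvalues of $\Sigma$ by $1$. This changes the law of $Y$ by $o(1)$ in total variation. With prior probability tending to one, the resulting parameter has $\kappa=\sigma=1$, exactly $r$ small spikes, and $|\mu|\le1$. We may therefore compute with the displayed model and let $\eta\to0$.

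\emph{Step 2: the limit experiment.} Let $\Pi$ project onto $\ker Y_1$, and let $\Pi'$ project onto $\ker Y_1\cap y^\perp$. Their ranks are $m$ and $m-1$. The law of
\begin{equation}\label{eq:red}
(\Pi,\ \Pi y,\ Y_2\Pi')
\end{equation}
does not involve $g$, $G$ or $\eta$. The Bayes error based on $Y$ does not depend on $\eta$. By (F), it tends to the Bayes error based on \eqref{eq:red} as first the variance of $G$ and then that of $g$ tends to infinity.

For the oracle, note that $A=Y_1^TY_1+\eta yy^T+\eta^2Y_2^TY_2$. As $\eta\to0$, almost surely,
\begin{align*}
(I+A/\eta)^{-1}&\to\Pi(I+\Pi yy^T\Pi)^{-1}\Pi,\\
(I+A/\eta^2)^{-1}&\to\Pi'(I+\Pi'Y_2^TY_2\Pi')^{-1}\Pi' .
\end{align*}
These limits determine $\Pi$, the vector $\Pi y$ up to sign, and $\Pi'Y_2^TY_2\Pi'$. Total variation is lower semicontinuous under weak convergence. So $\limsup\varepsilon^*$ is at most the least error based on these three statistics.

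Condition on $(\Pi,\Pi y)$, and put $a_i=\sqrt{n/m}\,\Pi s_i$. For both the Bayes rule and the oracle, the log odds of class $1$ are
\[
\ell=\log\frac{\cosh(a_1\cdot y)}{\cosh(a_0\cdot y)}-\frac{|a_1|^2-|a_0|^2}2 .
\]
What remains is the problem of Lemma \ref{l:gap} for the pair $\Pi'a_0,\Pi'a_1$, with these odds. Its prior is rotation invariant, so its Bayes rule is a function of $\Pi'Y_2^TY_2\Pi'$. The conditional gap between the Bayes error and the mean oracle error is thus never negative. If the pair is regular, the gap is at least $c_0\sqrt{r/m}-|\ell|/2$ for a constant $c_0\in(0,1]$, because the class probabilities are within $|\ell|/4$ of $1/2$.

Set $\epsilon=\frac12c_0\sqrt{r/m}\le1$. It remains to show that, with probability at least $c\epsilon$, the pair is regular and $|\ell|\le2\epsilon$.

\emph{Step 3: nearly even odds.} Let $\bar a=(a_0+a_1)/2$ and $v=a_1-a_0$. The projector $\Pi$ is uniform. For fixed vectors $b,b'$, the variable $(n/m)b^T\Pi b'$ has mean $b\cdot b'$ and variance at most $C|b|^2|b'|^2/m$. By \eqref{eq:geom}, with probability at least $1/2$,
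\[
\tfrac12\le|v|\le2,\qquad cn\le|\bar a|^2\le Cn,\qquad |v\cdot\bar a|\le C\sqrt{n/m}.
\]
Fix such a $\Pi$, write $\Pi y=\bar a+\zeta$, and consider the event
\[
|v\cdot\zeta|\le\epsilon,\qquad |\bar a\cdot\zeta|\le5|\bar a|,\qquad m/2\le|\zeta|^2\le2m .
\]
It has probability at least $c\epsilon$ when $\zeta$ is standard Gaussian in the range of $\Pi$. Given the plus sign, the true density of $\zeta$ relative to that law is $\exp(\pm v\cdot\zeta/2-|v|^2/8)$, according to the class. This is at least $c$ on the event, so its true probability is also at least $c\epsilon$.

On the event, $|\Pi y|^2$ is of order $n$ and $a_i\cdot y\ge cn$. Hence $\ell=v\cdot\zeta+O(e^{-cn})$ and $|\ell|\le2\epsilon$. Moreover $v\cdot y=O(\sqrt{n/m})$, $\zeta\cdot y=O(\sqrt n+m)$ and $\Pi'\bar a=-\Pi'\zeta$. Therefore
\begin{align*}
|\Pi'v|^2&=|v|^2-O(1/m),\\
\Pi'v\cdot\Pi'\bar a&=-v\cdot\zeta+\frac{(v\cdot y)(\zeta\cdot y)}{|\Pi y|^2}=O(1),\\
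|\Pi'\bar a|^2&=\frac{|\zeta|^2|\bar a|^2-(\zeta\cdot\bar a)^2}{|\Pi y|^2}\in[cm,Cm].
\end{align*}
So the pair is regular for a $\beta$ that depends only on $M$. The conditional gap is at least $\epsilon$ on this event, and hence $\cR\ge c\epsilon^2\ge cr/m$. \qed

\end{document}
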